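# Nearly optimal subgroup testing in change-plane models with arbitrary grouping variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how large a subgroup effect must be for a change plane to be detectable when the law of the $q$ grouping variables is arbitrary. Liu et al. (2024a) derived the null and local limits of their weighted average of squared scores (WAST) for a fixed dimension, covariate law and plane. We adapt the weight to the design and replace the square by a power of order $\log q$. The resulting test runs in polynomial time and controls its level for all $n$ and $q$. It detects an effect $\beta$ once $n\|\beta\|^2$ is a large multiple of $q\log(2q)$, uniformly over covariate laws and planes with identifiable coefficients. Quantile, generalized linear and probit regressions are covered. Conversely, we construct a known covariate law under which no test detects effects with $n\|\beta\|^2\le cq/\log q$, even though the plane halves the population. Finally, we show that the corresponding threshold for the WAST with its best log-concave weight has exact order $q^{3/2}$.

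*Keywords:* Minimax testing; Nonstandard tests; Radial isotropy; Subgroup detection

## 1 Introduction

A treatment or policy may act differently on two parts of a population. Change-plane regression describes the two parts as the sides of an unknown hyperplane, and its first inferential task is to test whether such a division exists. The candidate grouping variables are often numerous, dependent and measured on unrelated scales. This paper studies what can be guaranteed about the test without a model for their distribution.

Let $(Y_i,\tilde X_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,\tilde X,X,Z)$. Here $\tilde X\in\mathbb R^r$ is the baseline variable, $X\in\mathbb R^p$ is the grouping difference variable, and $Z\in\mathbb R^q$ is the grouping variable. For a known residual function $\psi$, the model is

$$
\mathbb E[\psi(Y,\eta)\mid\tilde X,X,Z]=0,\qquad \eta=\tilde X^{\rm T}\alpha_0+X^{\rm T}\beta\,\mathbf 1(Z^{\rm T}\theta_0\ge0).\tag{1}
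$$

**Example 1 (Quantile regression).** If $\eta$ is the conditional $\tau$th quantile, take $\psi(y,t)=\tau-\mathbf 1(y\le t)$. The error density may depend on all covariates.

**Example 2 (Generalized linear models).** If the conditional mean is $G(\eta)$, take $\psi(y,t)=y-G(t)$. This includes linear, logistic and Poisson regression.

**Example 3 (Probit regression).** Take $\psi(y,t)=\phi(t)\{y-\Phi(t)\}/\{\Phi(t)\Phi(-t)\}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

With $\alpha_0$ and $\theta_0$ unknown, we test

$$
H_0:\beta=0\quad\text{versus}\quad H_1:\beta\ne0 .
$$

The plane is unidentified under $H_0$. The classical remedies are to maximize a score statistic over $\theta$ (Davies, 1977) or to average it (Andrews and Ploberger, 1994). Lee et al. (2011) and Fan et al. (2017) developed supremum tests for threshold and change-plane models. In a location model, Vapnik–Chervonenkis bounds show that a supremum test detects a balanced subgroup when $n\beta^2\gg q$. However, maximizing a sum over halfspaces is NP-hard when $q$ varies (Johnson and Preparata, 1978).

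Liu et al. (2024a) proposed the WAST, which has a closed form related to the projection statistic of Escanciano (2006). Their Theorems 1–3 give its null limit, its limit under $\beta=n^{-1/2}\xi$, and bootstrap consistency. Liu et al. (2024b) gave a version for heavy-tailed errors. These limit theorems fix the covariate law and the plane, and do not say how large $\xi$ must be for the test to have power.

Related questions arise in learning theory. For Gaussian covariates, about $\sqrt q$ noiseless labels suffice to test for a halfspace (Balcan et al., 2012). Chen et al. (2026) showed that order $q$ labels are needed when the covariate law is unknown and may depend on the plane. Their construction hides the plane from $o(q)$ informative observations. Local alternatives pose a different problem, because $n$ can be so large that the covariate law is effectively known.

We strengthen the local power theorem of Liu et al. (2024a) in three ways.

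1. A polynomial-time test has finite-sample level and detects $n\|\beta\|^2\gg q\log(2q)$, with arbitrary dependence between $Z$ and $(\tilde X,X)$ (Theorems 1 and 2). For fixed $q$, this makes the $n^{-1/2}$ rate uniform over designs and planes.
2. No test detects $n\|\beta\|^2\le cq/\log q$ for every design, even if the design law is known and the subgroups have equal size (Theorem 3).
3. The WAST with its best log-concave weight has threshold $q^{3/2}$. With a log-concave weight fixed in advance, it has no uniform threshold at all (Theorem 4).

Two earlier ideas are essential. We balance the design by the radial isotropic scaling of Tyler (1987) and Forster (2002), which Diakonikolas et al. (2021, 2023) used to learn noisy halfspaces. Our lower bound uses the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) applied to the detection of lattice paths.

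Section 2 presents the test and the upper and lower bounds. Section 3 studies the weight in the WAST, and Section 4 concludes. The assumptions are listed in the Appendix, and the proofs are in Appendix A.

## 2 Test Statistics

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_l$ for the $\ell_l$ norm of a vector. Put

$$
W=(\tilde X^{\rm T},X^{\rm T})^{\rm T},\qquad \psi_i(\alpha)=\psi(Y_i,\tilde X_i^{\rm T}\alpha),\qquad H_\theta(z)=2\cdot\mathbf 1(z^{\rm T}\theta\ge0)-1,
$$

and let $d=q+1$ and $k=2\lceil\log d\rceil$. The letters $c,C$ denote positive constants that depend only on $r$, $p$ and the numbers $B,K,\delta$ in the Appendix. They do not otherwise depend on the covariate law or the plane, and they never depend on $n$ or $q$.

### 2.1 Preliminaries

For a probability density $w$ on $\mathbb R^q$ and an estimator $\hat\alpha$ fitted under $H_0$, the WAST is

$$
T_n=\frac1{n(n-1)}\sum_{i\ne j}\omega_{ij}X_i^{\rm T}X_j\,\psi_i(\hat\alpha)\psi_j(\hat\alpha),\qquad
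\omega_{ij}=\int\mathbf 1(Z_i^{\rm T}\theta\ge0)\mathbf 1(Z_j^{\rm T}\theta\ge0)w(\theta)\,d\theta .
$$

If $w$ is the $\mathcal N(0,A^{\rm T}A)$ density, then $\omega_{ij}=1/4+\arcsin(\varrho_{ij})/(2\pi)$, where $\varrho_{ij}$ is the cosine of the angle between $AZ_i$ and $AZ_j$.

We will choose $A$ so that no observation has large leverage. The following lemma is a direct consequence of the algorithm of Diakonikolas et al. (2023).

**Lemma 1.** *Let $z_1,\dots,z_m\in\mathbb R^d$ be nonzero. There are numbers $b_i\ge0$, not all zero, such that the orthogonal projection $\Pi$ of $\mathbb R^m$ onto $\{(b_iz_i^{\rm T}\theta)_{i\le m}:\theta\in\mathbb R^d\}$ satisfies $\max_i\Pi_{ii}\le2d/m$. They can be found in randomized polynomial time.*

### 2.2 Power mean of averaged scores

To see the connection with the WAST, suppose that the unit vectors $Az_i/\|Az_i\|$ have second moment matrix exactly $I/d$. With $b_i=1/\|Az_i\|$, we then have $\Pi_{ij}=d\varrho_{ij}/m$. For the Gaussian weight above and any residual vector $x$,

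$$
(\Pi x)_i=\frac{d\sqrt{2\pi}}m\int\frac{z_i^{\rm T}\theta}{\|Az_i\|}\Big\{\sum_jx_j\mathbf 1(z_j^{\rm T}\theta\ge0)\Big\}w(\theta)\,d\theta .
$$

Thus each coordinate of $\Pi x$ is a signed average of the score over planes. A change plane always makes some of these averages large (Lemma A.1), but they may be few. We therefore combine them by a high power mean.

Fix a partition of the ball of radius $B$ in $\mathbb R^{r+p}$ into $N\le C$ cells of diameter at most $\delta/(32BK^2)$. A *stratum* $S$ is the set of indices $i$ for which $W_i$ lies in a given cell. Call $S$ *active* if its size $n_S$ is at least $2dk$. For an active stratum, let $\Pi_S$ be the projection given by Lemma 1 for the vectors $(1,Z_i^{\rm T})^{\rm T}$, $i\in S$. Define a seminorm on $\mathbb R^n$ by

$$
\|x\|_*=\max_{S\text{ active}}\left\{\frac1{\sqrt{n_S}}\Big|\sum_{i\in S}x_i\Big|+\sqrt{\frac{n_S}{2dk}}\Big(\frac1{n_S}\sum_{i\in S}|(\Pi_Sx_S)_i|^k\Big)^{1/k}\right\},\tag{2}
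$$

with value zero if no stratum is active.

Let $\mathcal A_n$ be an $n^{-1/2}$-net of the baseline parameter space $\Theta_\alpha$ with $O(n^{r/2})$ points. The *power mean of averaged scores test* (PAST) rejects for large values of

$$
M_n=\min_{\alpha\in\mathcal A_n}M_n(\alpha),\qquad M_n(\alpha)=\big\|(\psi_1(\alpha),\dots,\psi_n(\alpha))\big\|_* .
$$

No search over planes is required. For fixed $r$ and $p$, the cost is polynomial in $n$ and $q$.

### 2.3 Nonasymptotic analysis

The first result controls the level.

**Theorem 1.** *Under Assumptions (A1)–(A2), for all $n,q\ge1$ and $t>0$,*

$$
\mathrm P(M_n>t)\le\frac{C(1+\sqrt n\|\beta\|)}t .
$$

*The bound also holds conditionally on the covariates. In particular, the critical value $C/a$ gives level at most $a$.*

The second result is the uniform power guarantee.

**Theorem 2.** *Under Assumptions (A1)–(A3), for all $n,q\ge1$, $\beta\ne0$ and $t\ge1$,*

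$$
\mathrm P(M_n\le t)\le\mathrm P\Big(\inf_{\alpha\in\Theta_\alpha}M_n(\alpha)\le t\Big)\le Ct\sqrt{\frac{q\log(2q)}{n\|\beta\|^2}} .
$$

**Remark 1.** No moment, density or margin condition is placed on $Z$. Its coordinates may be discrete or collinear, and may include those of $W$. The net can be avoided by using $M_n(\hat\alpha)$ for a root-$n$ consistent estimator with values in $\Theta_\alpha$. Inequality (A.3) below shows that this statistic is $O_p(1)$ under $H_0$, and Theorem 2 covers its power.

The guarantee can be added to the WAST without changing its limiting size or local power, in the manner of Fan et al. (2015). The next statement follows from Theorems 1 and 2 by a union bound.

**Corollary 1.** *Assume (A1)–(A2) and let $1\le t_n\to\infty$. Reject when the bootstrap WAST rejects or $M_n>t_n$. Under $H_0$, and under $\beta=n^{-1/2}\xi$ with $\xi$ fixed, the rejection probability differs from that of the WAST by $O(1/t_n)$. Under (A3), the type-II error obeys the bound of Theorem 2 with $t=t_n$.*

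We next show that the dependence on $q$ is optimal up to logarithms. Assumption (A4) specifies four standard response families and requires $X$ to be a subvector of $\tilde X$. Let $\mathbb E_0$ denote expectation when $\alpha_0=0$ and $\beta=0$. Let $\mathbb E_{\beta,\theta}$ denote expectation when $\eta=X^{\rm T}\beta H_\theta(Z)/2$. This is model (1) with $\tilde X^{\rm T}\alpha_0=-X^{\rm T}\beta/2$.

**Theorem 3.** *For each $q\ge6$, there is a symmetric law $P_q$ with a density on $\mathbb R^q$, and a finite set $\Theta_q$ of nonzero vectors, with the following property. Assume (A4), and let $Z\sim P_q$ be independent of $W$. Suppose that*

$$
\|\beta\|\le1,\qquad n\|\beta\|^2\le\frac{cq}{\log q}.
$$

*In the Gaussian and Poisson cases, suppose also that $n\ge q^2$. Then every test $\varphi$ with values in $[0,1]$ satisfies*

$$
\min_{\theta\in\Theta_q}\mathbb E_{\beta,\theta}\varphi\le\mathbb E_0\varphi+\frac C{\log q}.
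$$

*Each of these alternatives has two subgroups of probability $1/2$ and satisfies (A3).*

The test in Theorem 3 may depend on $P_q$ and on $\beta$. The Gaussian case also covers quantile regression with normal errors. A restriction on $n$ is necessary for Gaussian errors of known variance, since the residual sum of squares detects $n\|\beta\|^2\gg\sqrt n$. The logistic and probit cases need no such restriction.

### 2.4 Computation of critical value

The constant in Theorem 1 can be replaced by a simulated quantile. Suppose that the null law of $Y$ given the covariates is known up to $\alpha_0$. For each $\alpha\in\Theta_\alpha$, let $t_a(\alpha)$ be the conditional $(1-a)$-quantile of $M_n$ under that law. As in Dufour (2006), the critical value $\sup_\alpha t_a(\alpha)$ gives level at most $a$. It is at most $C/a$ by the conditional form of Theorem 1, so Theorem 2 applies.

Quantile regression needs no parametric error law. Under $H_0$ and given the covariates, the variables $\tau-\psi_i(\alpha_0)$ are independent Bernoulli$(\tau)$, a fact exploited by Chernozhukov et al. (2009). The conditional law of $M_n(\alpha_0)$ is therefore known. Its $(1-a)$-quantile is a valid critical value for $\inf_\alpha M_n(\alpha)$, and is at most $C/a$ by Lemma A.2.

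## 3 Choice of the Weight

We now ask how much the WAST itself can gain from a good weight. Consider the simplest case of (1),

$$
Y=\alpha_0+\beta\,\mathbf 1(Z^{\rm T}\theta_0\ge0)+\epsilon,\qquad\beta=n^{-1/2}\xi,\tag{3}
$$

where $\epsilon\sim\mathcal N(0,1)$ is independent of $Z$, and $\hat\alpha=\bar Y$.

Let $\mathcal P_q$ be the class of laws on $\mathbb R^q$ that give zero mass to every proper linear subspace. Say that $\theta_0$ *bisects* $P$ if $P(Z^{\rm T}\theta_0\ge0)=1/2$. For each $P\in\mathcal P_q$, there is an invertible matrix $A$ such that

$$
u=AZ/\|AZ\|\quad\text{satisfies}\quad\mathbb E[uu^{\rm T}]=I/q\tag{4}
$$

(Tyler, 1987; Dümbgen and Tyler, 2005). We call the $\mathcal N(0,A^{\rm T}A)$ density the *Tyler weight* of $P$.

Let $\mathrm{Pow}(w,P,\theta_0,\xi)$ be the limiting power of the WAST as $n\to\infty$, when it is calibrated at level $a\in(0,1)$ by its null limit. This is the power described by Theorem 2 of Liu et al. (2024a). The constants in the next theorem are absolute.

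**Theorem 4.** *In model (3), the following statements hold.*

*(a) If $P\in\mathcal P_q$ and $w$ is its Tyler weight, then every bisecting $\theta_0$ satisfies*

$$
\mathrm{Pow}(w,P,\theta_0,\xi)\ge1-\frac{Cq^{3/2}}{\sqrt a\,\xi^2}.
$$

*(b) Let $q\ge6$ and let $P_q$ be the law in Theorem 3. For every log-concave density $w$, some bisecting $\theta_0$ satisfies*

$$
\mathrm{Pow}(w,P_q,\theta_0,\xi)\le a+C\big(\xi^2/q^{3/2}\big)^{1/5}.
$$

*(c) Fix $q\ge6$, $\xi$ and a log-concave density $w$. The infimum of $\mathrm{Pow}(w,P,\theta_0,\xi)$ over $P\in\mathcal P_q$ and bisecting $\theta_0$ is at most $a$.*

Part (b) covers Gaussian weights with any mean and covariance, and uniform weights on convex bodies, even when they are chosen with knowledge of $P_q$. Hence, for $q\log q\ll\xi^2\ll q^{3/2}$, the worst-case power of the PAST tends to one, while that of every such WAST is asymptotically no greater than its level. Part (c) applies to the default weight $\mathcal N(0,I)$.

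## 4 Conclusion

For arbitrary grouping variables and identifiable coefficients, the detection threshold for $n\|\beta\|^2$ is $q$ up to logarithmic factors. The PAST reaches this order in polynomial time. The WAST with an optimal log-concave weight requires order $q^{3/2}$.

The results have several limits. A factor $\log^2q$ separates Theorems 2 and 3. The dimensions $r$ and $p$ are fixed, as in Liu et al. (2024a), and our constants grow rapidly with them. We assume subexponential residuals where they assume four moments, and we do not treat their semiparametric example. The critical values are conservative, and we report no numerical study. We also leave open whether a weight that is not log-concave can bring the WAST to order $q$.

## Appendix

Fix $B,K\ge1$ and $\delta\in(0,1]$. Let $\Theta_\alpha=\{\alpha:\|\alpha\|\le B\}$, and suppose that $\alpha_0\in\Theta_\alpha$ and $\|\beta\|\le B$.

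**(A1)** The function $\psi$ is Borel and nonincreasing in its second argument, with $\psi(y,-B^2)-\psi(y,B^2)\le K$. On $\{\|W\|\le B\}$, we have $\mathbb E[\exp\{|\psi(Y,0)|/K\}\mid W,Z]\le2$.

**(A2)** On $\{\|W\|\le B\}$ and for $|t|\le B^2$,

$$
\mathbb E[\psi(Y,t)\mid W,Z]=\kappa(t,W,Z)(\eta-t),\qquad 1/K\le\kappa\le K .
$$

**(A3)** With $D=(\tilde X^{\rm T},X^{\rm T}\mathbf 1(Z^{\rm T}\theta_0\ge0))^{\rm T}$, we have $\mathbb E[DD^{\rm T}\mathbf 1(\|W\|\le B)]\succeq\delta I$.

**(A4)** The vector $X$ is a subvector of $\tilde X$, $\|W\|\le B$, and $\mathbb E[\tilde X\tilde X^{\rm T}]\succeq6\delta I$. Given the covariates, $Y$ follows the logistic, probit, unit-variance Gaussian or log-linear Poisson model with index $\eta$.

Assumptions (A1)–(A2) hold for these four families, with $K$ depending only on $B$. They hold for linear regression with conditionally subexponential errors. They also hold for quantile regression whose conditional density lies between $1/K$ and $K$ on $[-2B^2,2B^2]$. Assumption (A3) says that the coefficients would be identifiable if the plane were known. In particular, it keeps the probability of the subgroup away from zero. Assumption (A4) is used only in Theorem 3.

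## Appendix A. Proof of Theorems

**Proof of Lemma 1.** Theorem 1.5 of Diakonikolas et al. (2023), with accuracy $1/2$, gives a randomized polynomial-time algorithm that with high probability returns one of the following:

- an invertible $A$ such that $u_i=Az_i/\|Az_i\|$ satisfy $m^{-1}\sum_iu_iu_i^{\rm T}\succeq I/(2d)$;
- a proper subspace $E$ containing more than $(m/d)\dim E$ of the vectors.

Either output can be checked, and repeated vectors can first be made distinct by positive rescaling.

In the second case, repeat the algorithm inside $E$. After at most $d$ rounds, the first case occurs in a subspace of dimension $d'$ containing $m'\ge md'/d$ vectors. Set $b_i=1/\|Az_i\|$ for these vectors and $b_i=0$ for the others. The nonzero leverages are

$$
u_i^{\rm T}\Big(\sum_ju_ju_j^{\rm T}\Big)^{-1}u_i\le 2d'/m'\le2d/m.\qquad\square
$$

For an active stratum, put $h=2d/n_S$, so that $h\le1/k$. Since $\Pi_S$ is an orthogonal projection,

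$$
\sum_j(\Pi_S)_{ij}^2\le h,\qquad|(\Pi_S)_{ij}|\le h.\tag{A.1}
$$

The next lemma uses a comparison of $\ell_\infty$ and $\ell_1$ norms that is familiar from the theory of Lewis weights (see Cohen and Peng, 2015).

**Lemma A.1.** *Let $S$ be active. If $H_\theta(Z_i)x_i\ge\nu>0$ for some $\theta$ and all $i\in S$, then $n_S^{-1/k}\|\Pi_Sx_S\|_k\ge\nu/\mathrm e$.*

**Proof.** Choose $t>0$ so small that $H_\theta(Z_i)(Z_i^{\rm T}\theta+t)>0$ for all $i\in S$. Put $f_i=b_i(Z_i^{\rm T}\theta+t)$. Then $f\ne0$, $\Pi_Sf=f$ and $f_ix_i\ge\nu|f_i|$.

By (A.1), $\|f\|_\infty\le h\|f\|_1$. Interpolation gives $\|f\|_{k/(k-1)}\le h^{1/k}\|f\|_1$. By Hölder's inequality,

$$
\nu\|f\|_1\le f^{\rm T}x_S=f^{\rm T}\Pi_Sx_S\le h^{1/k}\|f\|_1\|\Pi_Sx_S\|_k .
$$

The claim follows because $(hn_S)^{1/k}=(2d)^{1/k}\le\mathrm e$. $\square$

Let $\mathcal D$ consist of all covariates and the auxiliary randomness in Lemma 1. For $\|W_i\|\le B$, define

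$$
m_i(\alpha)=\mathbb E[\psi_i(\alpha)\mid\mathcal D],\qquad\zeta_i(\alpha)=\psi_i(\alpha)-m_i(\alpha).
$$

Set both to zero for the other indices, which do not enter (2).

**Lemma A.2.** *Under (A1), the variable $\mathcal E=\sup_{\alpha\in\Theta_\alpha}\|\zeta(\alpha)\|_*$ satisfies $\mathbb E[\mathcal E\mid\mathcal D]\le C$.*

**Proof.** Work conditionally on $\mathcal D$. We first show that, for a fixed $v\in\mathbb R^n$ and $l\ge2$,

$$
\Big(\mathbb E\sup_\alpha|v^{\rm T}\zeta(\alpha)|^l\Big)^{1/l}\le C\big(\sqrt l\,\|v\|+l\|v\|_\infty\big).\tag{A.2}
$$

Bernstein's inequality gives this bound for $v^{\rm T}\zeta(0)$. It remains to treat $\zeta(\alpha)-\zeta(0)$.

The functions $g_\alpha(y,x)=\psi(y,x^{\rm T}\alpha)-\psi(y,0)$ are bounded by $K$ for $\|x\|\le B$. By monotonicity, the condition $t<g_\alpha(y,x)$ says that $x^{\rm T}\alpha$ lies in a half-line determined by $(y,t)$, which may be empty or all of $\mathbb R$. On any $m$ points $(y,x,t)$, the pattern of these conditions is therefore constant on each face of an arrangement of at most $m$ hyperplanes in $\mathbb R^r$. There are $O(m^r)$ faces. Hence the class is VC-subgraph, with index bounded in terms of $r$.

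Its $L^2(Q)$ covering numbers are consequently polynomial, uniformly in the probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Apply symmetrization and Dudley's entropy bound, with $Q$ giving mass proportional to $v_j^2$ to observation $j$. This yields

$$
\mathbb E\sup_\alpha|v^{\rm T}\{\zeta(\alpha)-\zeta(0)\}|\le C\|v\| .
$$

Changing $Y_j$ changes this supremum by at most $2K|v_j|$. By the bounded differences inequality, its $L^l$ norm is at most $C\sqrt l\|v\|$. This proves (A.2).

Now take $l=k$ and let $v$ be a row of $\Pi_S$. By (A.1) and $kh\le1$, the right side of (A.2) is at most $C\sqrt{kh}$. Averaging $k$th moments over the rows and applying Jensen's inequality gives

$$
\mathbb E\sup_\alpha n_S^{-1/k}\|\Pi_S\zeta_S(\alpha)\|_k\le C\sqrt{kh}.
$$

The factor multiplying this term in (2) is $(kh)^{-1/2}$. For the first term in (2), use (A.2) with $l=2$ and $v_j=n_S^{-1/2}\mathbf 1(j\in S)$. Summing over at most $N$ strata completes the proof. $\square$

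We now construct $P_q$. For $q\ge6$, let $L=2^s$ be the power of two with $q/6<L\le q/3$, so that $s\ge1$. Let $J$ be uniform on $\{1,\dots,L\}$, and let $v_1,\dots,v_q$ be uniform on $[-2,-1]\cup[1,2]$, all independent. For $\mu\ge q^6$, let $P_{q,\mu}$ be the law of

$$
Z=(v_1\mu^{J},v_2\mu^{2J},\dots,v_q\mu^{qJ})^{\rm T},
$$

and put $P_q=P_{q,q^6}$. These laws are symmetric and have densities, so every $\theta\ne0$ bisects them.

The next lemma encodes an increasing path in a single plane. It uses the standard Newton polygon device of making one monomial dominate.

**Lemma A.3.** *Let $\pi:\{1,\dots,L\}\to\{1,\dots,q\}$ be strictly increasing and let $\varepsilon\in\{-1,1\}^L$. There is a vector $\theta=\theta(\pi,\varepsilon)$ such that $H_\theta(Z)=\varepsilon_J\,\mathrm{sign}(v_{\pi(J)})$ under $P_{q,\mu}$.*

**Proof.** Put $t_1=0$ and $t_{y+1}=t_y+(y+\frac12)\{\pi(y+1)-\pi(y)\}$. Set $\theta_{\pi(y)}=\varepsilon_y\mu^{-t_y}$, and set the other coordinates to zero. On $\{J=x\}$,

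$$
Z^{\rm T}\theta=\sum_{y=1}^L\varepsilon_yv_{\pi(y)}\mu^{x\pi(y)-t_y}.
$$

From $y$ to $y+1$, the exponent changes by $\{\pi(y+1)-\pi(y)\}(x-y-\frac12)$. This is at least $1/2$ for $y<x$ and at most $-1/2$ for $y\ge x$. The terms with $y\ne x$ therefore sum in absolute value to at most $2L\mu^{-1/2}<1$ times the absolute value of the term with $y=x$. $\square$

The following construction is a finite version of that of Häggström and Mossel (1998), with a random starting point.

**Lemma A.4.** *There is a random strictly increasing map $\pi:\{1,\dots,L\}\to\{1,\dots,q\}$ with the following property. If $\pi'$ is an independent copy and $\mathcal I=\#\{x:\pi(x)=\pi'(x)\}$, then*

$$
\mathbb E(1+\lambda)^{\mathcal I}\le1+2\lambda\qquad\text{for }0\le\lambda\le1/(16s^2).
$$

**Proof.** For each $l=0,\dots,s$, divide $\{1,\dots,L\}$ into consecutive blocks of length $2^l$. Give every block $\mathcal B$ an independent variable $U_{\mathcal B}$, uniform on $[0,1]$. Let $U_*$ be independent of these and uniform on $[0,L]$. Define

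$$
\pi(x)=x+\Big\lfloor U_*+\frac1{s+1}\sum_{y\le x}\sum_{\mathcal B\ni y}U_{\mathcal B}\Big\rfloor .
$$

This map is strictly increasing and at most $3L\le q$. Integrating over $U_*$ shows that $\mathrm P\{\pi(x)=j\}\le1/L$.

For $x+t\le L$, the interval $\{x+1,\dots,x+t\}$ contains a block $\mathcal B$ of length at least $t/4$. Condition on all variables except $U_{\mathcal B}$. This fixes $\pi(1),\dots,\pi(x)$. The argument of the floor in $\pi(x+t)$ is then uniform on an interval of length $|\mathcal B|/(s+1)$. Therefore

$$
\mathrm P\{\pi(x+t)=j\mid\pi(1),\dots,\pi(x)\}\le4(s+1)/t .
$$

The sum of these bounds over $1\le t<L$ is at most $4s(s+1)\le8s^2$.

Condition on $\pi'$ and sum the probabilities of agreement at $x_1<\dots<x_m$. This gives $\mathbb E\binom{\mathcal I}m\le(8s^2)^{m-1}$ for $m\ge1$. Hence

$$
\mathbb E(1+\lambda)^{\mathcal I}\le1+\sum_{m\ge1}\lambda^m(8s^2)^{m-1}\le1+2\lambda.\qquad\square
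$$

For Theorem 4, we use the following inequality of Carbery and Wright (2001). Under a log-concave probability measure, a nonzero polynomial $F$ of degree at most $l\in\{1,2\}$ satisfies

$$
\mathrm P\{|F|\le t(\mathbb EF^2)^{1/2}\}\le Ct^{1/l},\qquad t>0,\tag{CW}
$$

where $C$ does not depend on the dimension.

Write $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$ for the inner product and norm of $L^2(w)$. In model (3), define

$$
F_z(\theta)=\mathbf 1(z^{\rm T}\theta\ge0)-P(Z^{\rm T}\theta\ge0),\qquad\Gamma=\mathbb E[F_Z\otimes F_Z],\qquad g=\xi\,\mathbb E[F_Z(\theta_0)F_Z].
$$

Let $\Delta=\|g\|_w^2$, and let $\sigma$ be the Hilbert–Schmidt norm of $\Gamma$.

**Lemma A.5.** *If $\sigma>0$, then*

$$
1-\frac{24\sigma}{\sqrt a\,\Delta}\le\mathrm{Pow}(w,P,\theta_0,\xi)\le a+C(\Delta/\sigma)^{1/5}.
$$

**Proof.** Put $\Psi_n(\theta)=\sum_i(Y_i-\bar Y)\mathbf 1(Z_i^{\rm T}\theta\ge0)$. Then

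$$
(n-1)T_n=\|n^{-1/2}\Psi_n\|_w^2-n^{-1}\sum_i\omega_{ii}(Y_i-\bar Y)^2 .
$$

The last average converges in probability to $\mathbb E\omega_{11}$ for every $\xi$. By the law of large numbers and the central limit theorem in $L^2(w)$,

$$
n^{-1/2}\Psi_n=n^{-1/2}\sum_i\epsilon_iF_{Z_i}+g+o_p(1)\ \xrightarrow{\mathcal L}\ \mathcal G+g,
$$

where $\mathcal G$ is centered Gaussian with covariance $\Gamma$.

Let $Q=\|\mathcal G\|_w^2$ and $Q_1=Q+2\langle\mathcal G,g\rangle_w+\Delta$. The limiting power is $\mathrm P(Q_1>c_a)$, where $c_a$ is the $(1-a)$-quantile of $Q$. The variables $Q$ and $\langle\mathcal G,g\rangle_w$ are uncorrelated. Their variances are $2\sigma^2$ and at most $\sigma\Delta$, respectively.

Put $x=\Delta/\sigma$. Chebyshev's inequality gives $c_a\le\mathbb EQ+\sigma\sqrt{2/a}$. If $x\ge2\sqrt{2/a}$, a second application gives

$$
\mathrm P(Q_1\le c_a)\le8/x^2+16/x\le24/x.
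$$

For smaller $x$, the claimed lower bound is trivial.

For the upper bound, we may assume $0<x\le1$. Then $\mathbb E(Q_1-Q)^2\le5x\sigma^2$. Inequality (CW) applies to $Q-c_a$ by approximation with finite quadratic forms, and $\mathbb E(Q-c_a)^2\ge\sigma^2$. Consequently,

$$
\mathrm P(Q_1>c_a)\le a+\mathrm P(|Q-c_a|\le t\sigma)+5x/t^2\le a+C\sqrt t+5x/t^2 .
$$

Take $t=x^{2/5}$. $\square$

**Proof of Theorem 1.** For $\alpha\in\Theta_\alpha$, put $\gamma=((\alpha_0-\alpha)^{\rm T},\beta^{\rm T})^{\rm T}$ and $e_i=D_i^{\rm T}\gamma$. When $\|W_i\|\le B$, we have $|e_i|\le B\|\gamma\|$. By (A2), $m_i(\alpha)=\kappa_ie_i$ with $\kappa_i\in[1/K,K]$.

Inequality (A.1) and the Cauchy–Schwarz inequality give $\|x\|_*\le2\sqrt n\|x\|_\infty$. Hence, simultaneously for all $\alpha\in\Theta_\alpha$,

$$
M_n(\alpha)\le2KB\sqrt n\,(\|\alpha-\alpha_0\|+\|\beta\|)+\mathcal E.\tag{A.3}
$$

Choose $\alpha\in\mathcal A_n$ within $n^{-1/2}$ of $\alpha_0$. Lemma A.2 and Markov's inequality complete the proof. $\square$

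**Proof of Theorem 2.** Keep the preceding notation. By (A3) and Chebyshev's inequality in the Frobenius norm, the event

$$
\Omega=\Big\{n^{-1}\sum_iD_iD_i^{\rm T}\mathbf 1(\|W_i\|\le B)\succeq\delta I/2\Big\}
$$

has probability at least $1-4B^4/(n\delta^2)$. Suppose that $n\ge8B^2Ndk/\delta$. We claim that, on $\Omega$,

$$
\|m(\alpha)\|_*\ge c\Lambda\quad\text{for all }\alpha\in\Theta_\alpha,\qquad\Lambda=\|\beta\|\sqrt{n/(dk)}.\tag{A.4}
$$

Fix $\alpha$ and put $\nu=\delta\|\gamma\|/(4B)$. Since $|e_i|\le B\|\gamma\|$, on $\Omega$ we have

$$
n^{-1}\sum_i|e_i|\mathbf 1(\|W_i\|\le B)\ge2\nu .
$$

Strata of size less than $\delta n/(4B^2N)$ contribute at most $\nu$ to this sum. Thus some stratum $S$ has $n_S\ge\delta n/(4B^2N)$ and $n_S^{-1}\sum_{i\in S}|e_i|\ge\nu$. This stratum is active, and the average of $|m_i(\alpha)|$ over it is at least $\nu/K$. There are two cases.

*Case 1: the average of $m_i(\alpha)$ over $S$ has absolute value at least $\nu/(2K)$.* The first term of (2) gives $\|m(\alpha)\|_*\ge\sqrt{n_S}\,\nu/(2K)$.

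*Case 2: its absolute value is less than $\nu/(2K)$.* The positive and negative parts of $m_i(\alpha)$ then both average at least $\nu/(4K)$. So there are $i,j\in S$ with

$$
e_i\ge\nu/(4K^2),\qquad e_j\le-\nu/(4K^2).
$$

For two members of $S$ on the same side of the true plane, the values of $e$ differ by at most $\delta\|\gamma\|/(32BK^2)=\nu/(8K^2)$. Hence $i$ and $j$ lie on opposite sides. Moreover, $m_l(\alpha)\ge\nu/(8K^3)$ for every $l\in S$ on the side of $i$, and $m_l(\alpha)\le-\nu/(8K^3)$ for every $l\in S$ on the side of $j$. Lemma A.1, applied to $m(\alpha)$ or $-m(\alpha)$, gives

$$
\|m(\alpha)\|_*\ge\sqrt{\frac{n_S}{2dk}}\,\frac\nu{8\mathrm eK^3}.
$$

Since $\|\gamma\|\ge\|\beta\|$, both cases prove (A.4).

The theorem is trivial if $\Lambda\le C_0t$ for a sufficiently large constant $C_0$. Otherwise $c\Lambda\ge2t$, and $\|\beta\|\le B$ ensures that $n\ge8B^2Ndk/\delta$. Since $M_n(\alpha)\ge\|m(\alpha)\|_*-\mathcal E$,

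$$
\mathrm P\Big(\inf_\alpha M_n(\alpha)\le t\Big)\le\mathrm P(\Omega^c)+\mathrm P(\mathcal E\ge c\Lambda/2)\le C/n+C/\Lambda .
$$

Finally, $1/n\le B/\Lambda$ and $dk\le Cq\log(2q)$. $\square$

**Proof of Theorem 3.** Let $\Theta_q$ consist of the vectors $\theta(\pi,\varepsilon)$ in Lemma A.3. To check (A3), write $\gamma=(\gamma_1^{\rm T},\gamma_2^{\rm T})^{\rm T}$, and pad $\gamma_2$ with zeros so that it acts on $\tilde X$. Since $Z$ is independent of $W$ and the plane bisects its law,

$$
\mathbb E(D^{\rm T}\gamma)^2\ge3\delta\big(\|\gamma_1\|^2+\|\gamma_1+\gamma_2\|^2\big)\ge\delta\|\gamma\|^2 .
$$

Let $f(y\mid\eta)$ be the response density. Define

$$
\ell_\pm=\frac{f(Y\mid\pm X^{\rm T}\beta/2)}{f(Y\mid0)},\qquad\ell_0=\frac{\ell_++\ell_-}2-1,\qquad\ell_1=\frac{\ell_+-\ell_-}2 .
$$

In all four families, the first two derivatives of $t\mapsto f(Y\mid t)/f(Y\mid0)$ are bounded in $L^2$ under the null, uniformly for $|t|\le B$. Taylor's formula gives

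$$
\mathbb E_0\ell_1^2\le C\|\beta\|^2,\qquad\mathbb E_0\ell_0^2\le C\|\beta\|^4 .
$$

For the logistic and probit models, symmetry of the link gives $\ell_0=0$. For the other two, $n\ge q^2$. In all cases, therefore, $n\mathbb E_0\ell_0^2\le C/\log^2q$. If the constant $c$ in the theorem is small enough, we also have

$$
\chi:=n\mathbb E_0\ell_1^2\le L/(4s).
$$

The likelihood ratio of one observation is $1+\ell_0+H_\theta(Z)\ell_1$. Under the null, $Z$ is independent of $(Y,W)$, and $\mathbb E_0\ell_0=\mathbb EH_\theta(Z)=0$. The null expectation of the product of the ratios for $\theta$ and $\theta'$ is thus the nonnegative number

$$
1+\mathbb E_0\ell_0^2+R\,\mathbb E_0\ell_1^2,\qquad R=\mathbb E[H_\theta(Z)H_{\theta'}(Z)].
$$

By Lemma A.3,

$$
R=\frac1L\sum_{x:\pi(x)=\pi'(x)}\varepsilon_x\varepsilon'_x .
$$

Draw $\pi$ as in Lemma A.4, and draw $\varepsilon$ uniformly and independently. Let $\mathcal L_n$ be the likelihood ratio of the sample, averaged over this prior. Taking two independent draws from the prior and integrating over their signs gives

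$$
\mathbb E_0\mathcal L_n^2\le\exp(n\mathbb E_0\ell_0^2)\,\mathbb E\exp(\chi R)=\exp(n\mathbb E_0\ell_0^2)\,\mathbb E\{\cosh(\chi/L)\}^{\mathcal I}.
$$

Here $\cosh(\chi/L)-1\le(\chi/L)^2\le1/(16s^2)$. Lemma A.4 and $s\asymp\log q$ yield $\mathbb E_0\mathcal L_n^2\le1+C/\log^2q$.

For any test, the prior average of $\mathbb E_{\beta,\theta}\varphi-\mathbb E_0\varphi$ equals

$$
\mathbb E_0[(\mathcal L_n-1)\varphi]\le(\mathbb E_0\mathcal L_n^2-1)^{1/2}\le C/\log q .
$$

The minimum over $\Theta_q$ is no larger than this average. $\square$

**Proof of Theorem 4.** By Lemma A.5, it suffices to bound $\Delta/\sigma$.

*(a)* Write $\theta=A^{\rm T}\vartheta$ with $\vartheta\sim\mathcal N(0,I)$, and let $u$ be as in (4). Because $\theta_0$ bisects $P$, we have $F_Z(\theta_0)=H_{\theta_0}(Z)/2$. Hence

$$
\mathbb E_\vartheta[g(A^{\rm T}\vartheta)\vartheta]=\frac\xi{2\sqrt{2\pi}}\,\mathbb E[H_{\theta_0}(Z)u].
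$$

Let $v$ be the unit vector in the direction of $A^{-\rm T}\theta_0$. As in Forster (2002),

$$
\|\mathbb E[H_{\theta_0}(Z)u]\|\ge\mathbb E|v^{\rm T}u|\ge\mathbb E(v^{\rm T}u)^2=1/q .
$$

Bessel's inequality gives $\Delta\ge\xi^2/(8\pi q^2)$. In particular, $\Gamma\ne0$.

For an independent copy $Z'$ of $Z$, we have $\sigma^2=\mathbb E\langle F_Z,F_{Z'}\rangle_w^2$. The kernel $\langle F_Z,F_{Z'}\rangle_w$ is obtained by centering $\arcsin(u^{\rm T}u')/(2\pi)$ in each argument. Centering is an $L^2$ contraction and $|\arcsin t|\le\pi|t|/2$, so

$$
\sigma^2\le\mathbb E(u^{\rm T}u')^2/16=1/(16q).
$$

Thus $\Delta/\sigma\ge\xi^2/(2\pi q^{3/2})$.

*(b)* Let $Z\sim P_{q,\mu}$, so that $F_z(\theta)=H_\theta(z)/2$ for $\theta\ne0$. We first bound $\sigma$ from below. Inequality (CW) with $l=1$ implies

$$
\int|z^{\rm T}\theta|\,w(\theta)\,d\theta\ge c\|z^{\rm T}\theta\|_w.
$$

Let $\mathcal Q$ be the orthogonal projection in $L^2(w)$ onto the $q$-dimensional space of linear functions of $\theta$. Pairing $F_z$ with $\theta\mapsto z^{\rm T}\theta$ shows that $\|\mathcal QF_z\|_w\ge c/2$ for every $z\ne0$. Consequently,

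$$
c^2/4\le\mathrm{trace}(\mathcal Q\Gamma)\le\sqrt q\,\sigma.\tag{A.5}
$$

Next we find a plane for which $\Delta$ is small. Put $\varsigma_j=\|\theta_j\|_w\in(0,\infty)$. For $x\in\{1,\dots,L\}$, let $j_x$ maximize $\varsigma_j\mu^{jx}$, and define

$$
\mathcal J_x=\{j:\varsigma_j\mu^{jx}>\mu^{-1/2}\varsigma_{j_x}\mu^{j_xx}\}.
$$

Suppose that $x<x'$, $j\in\mathcal J_x$ and $j'\in\mathcal J_{x'}$. Then

$$
\varsigma_j\mu^{jx}>\mu^{-1/2}\varsigma_{j'}\mu^{j'x},\qquad\varsigma_{j'}\mu^{j'x'}>\mu^{-1/2}\varsigma_j\mu^{jx'}.
$$

Multiplying gives $(j'-j)(x'-x)>-1$, so $j'\ge j$. The sets $\mathcal J_x$ therefore become disjoint when the largest element of each is removed. It follows that $\sum_x|\mathcal J_x|\le q+L\le7L$.

By averaging, there is a $y\in\{1,\dots,L\}$ such that $x+y\in\mathcal J_x$ for at most seven values of $x$. Take $\theta_0$ from Lemma A.3, with path $x\mapsto x+y$ and all signs positive. Then

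$$
g=\frac\xi{4L}\sum_{x=1}^Lg_x,\qquad g_x(\theta)=\mathbb E[\mathrm{sign}(v_{x+y})H_\theta(Z)\mid J=x],\qquad|g_x|\le1 .
$$

Suppose that $j=x+y\notin\mathcal J_x$, so that $j\ne j_x$. Given $J=x$, write $Z^{\rm T}\theta=\theta_jv_j\mu^{jx}+V$, where $V$ is independent of $v_j$. The event $|V|>2|\theta_j|\mu^{jx}$ contributes zero to $g_x$, because there $H_\theta(Z)$ does not depend on $v_j$. Since $V$ includes the term with index $j_x$, its density is at most $(2|\theta_{j_x}|\mu^{j_xx})^{-1}$. Hence

$$
|g_x(\theta)|\le\min\Big\{1,\ 2\mu^{-1/2}\frac{|\theta_j|/\varsigma_j}{|\theta_{j_x}|/\varsigma_{j_x}}\Big\}.
$$

Split according to whether $|\theta_{j_x}|\le\mu^{-1/3}\varsigma_{j_x}$. By (CW), this gives $\|g_x\|_w^2\le C\mu^{-1/3}$. Therefore

$$
\sqrt\Delta\le\frac{|\xi|}4\Big(\frac7L+C\mu^{-1/6}\Big).\tag{A.6}
$$

With $\mu=q^6$, inequalities (A.5) and (A.6) give $\Delta/\sigma\le C\xi^2/q^{3/2}$.

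*(c)* Keep $w$ fixed and let $\mu\to\infty$. Eventually $\mathcal J_x=\{q\}$ for all $x$, whereas $x+y\le2L<q$. The term $7/L$ in (A.6) is then absent, so $\Delta\to0$. Inequality (A.5) holds for every $\mu$, and hence $\Delta/\sigma\to0$. $\square$

## References

Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica* 62, 1383–1414.

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 1726–1757.

Balcan, M.-F., Blais, E., Blum, A. and Yang, L. (2012). Active property testing. *Proc. FOCS*.

Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26, 1198–1211.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

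Chen, X., Ferreira Pinto Jr., R., Harms, N., Patel, S. and Servedio, R. A. (2026). Distribution-free halfspace testing with samples. arXiv:2608.11346.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *J. Econometrics* 152, 93–103.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proc. STOC*.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64, 247–254.

Diakonikolas, I., Kane, D. M. and Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. *Proc. NeurIPS*.

Diakonikolas, I., Tzamos, C. and Kane, D. M. (2023). A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *Proc. STOC*. arXiv:2212.03008.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. *J. Econometrics* 133, 443–477.

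Dümbgen, L. and Tyler, D. E. (2005). On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.* 32, 247–264.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory* 22, 1030–1051.

Fan, A., Song, R. and Lu, W. (2017). Change-plane analysis for subgroup detection and sample size calculation. *J. Amer. Statist. Assoc.* 112, 769–778.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83, 1497–1541.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 612–625.

Häggström, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* 26, 1212–1231.

Johnson, D. S. and Preparata, F. P. (1978). The densest hemisphere problem. *Theoret. Comput. Sci.* 6, 93–107.

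Lee, S., Seo, M. H. and Shin, Y. (2011). Testing for threshold effects in regression models. *J. Amer. Statist. Assoc.* 106, 220–231.

Liu, X., Huang, J., Zhou, Y., Zhang, F. and Ren, P. (2024a). Efficient subgroup testing in change-plane models. arXiv:2408.00602.

Liu, X., Huang, J., Zhou, Y. and Zhang, X. (2024b). Robust subgroup-classifier learning and testing in change-plane regressions. arXiv:2408.14036.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
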